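# Greediness and Second Thoughts in Symmetric Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a greedy profile of a congestion game, the players arrive one at a time and each commits to a best response to her predecessors. Kuniavsky and Smorodinsky determined the game forms on which such profiles always coincide with the Nash equilibria. We ask how many times the commitment must be lifted before greedy play is sure to end in equilibrium. For symmetric games with increasing costs and a subset-free strategy set, the worst-case answer has a gap. On series-parallel forms no revision is needed. On a larger class, the products of *sheltered trees*, one round of revisions suffices, in any order and for any number of players. On every other form there are $n$-player games with positive costs in which players who revise in their order of arrival remain out of equilibrium for $\lfloor n/8\rfloor$ rounds. Thus, if any bounded number of revision rounds suffices on a form, one does.

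## 1 Introduction

A commuter who is new to a city picks the best route given the traffic she finds. Later arrivals may spoil her choice, and she may then reconsider it. We study how often she has to do so.

A *game form* is a nonempty family $\Sigma$ of nonempty sets, the *strategies*, whose union is a finite set $R$ of *resources*. All our forms are *subset-free*: no strategy contains another. A *symmetric congestion game* on $\Sigma$ has $n$ players and a cost function $d_r:\{1,\dots,n\}\to\mathbb R$ for each resource. Each player picks a strategy and pays $d_r(j)$ for each of its resources, where the *load* $j$ is the number of users of $r$. We write $\mathcal G(\Sigma)$ for the games on $\Sigma$ with strictly increasing costs, and $NE(G)$ for the pure Nash equilibria of $G$.

The *price* of $r$ for a player is $d_r(j+1)$, where $j$ other players use $r$. A best response is a strategy of least total price. For a tuple $X$ of strategies with loads $\ell(X)_r$, the *potential* is
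$$\Phi(X)=\sum_{r\in R}\sum_{j=1}^{\ell(X)_r}d_r(j).$$
A best response minimizes $\Phi$ given the other players, so every minimizer of $\Phi$ is an equilibrium [16].

A *run* proceeds in rounds. In round 1 the players arrive in some order, and each picks a best response to those already present. In every later round each player has one turn, in some order, and picks a best response to all the others. Ties are broken arbitrarily. A run is *cyclic* if all rounds use the same order. Let $Z_k(G)$ be the set of profiles that can occur at the end of round $k$ of a run. Thus $Z_1(G)$ is the set of greedy profiles.

### 1.1 Known Results

Fotakis, Kontogiannis and Spirakis [8] proved that $Z_1(G)\subseteq NE(G)$ on series-parallel networks, and gave counterexamples on networks that are not series-parallel. On series-parallel networks greedy profiles even minimize the potential. See Groenland and Schäfer [10], and the earlier minimum cost flow theorem of Bein, Brucker and Tamir [2]. Kuniavsky and Smorodinsky [14] proved that $Z_1(G)=NE(G)$ for all $G\in\mathcal G(\Sigma)$ exactly when $\Sigma$ is tree representable in the sense of Holzman and Law-Yone [12].

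Revisions have been studied mostly from an arbitrary initial profile. Fotakis [7] showed that $n$ best-response moves suffice on extension-parallel networks, and Fujishige et al. [9] explained this through laminar families and M-convexity. Ackermann, Röglin and Vöcking [1] gave polynomial bounds for matroids. Exponential lower bounds [1, 5] use strategy sets that grow with the instance, so they do not tell us how a given form behaves. Convergence is counted in rounds in [3, 6], where the goal is low social cost rather than exact equilibrium.

To our knowledge, it has not been asked on which forms a bounded number of rounds turns every greedy profile into an equilibrium.

### 1.2 Our Contribution

We answer this question for all subset-free forms. Counting the round of arrivals, the worst-case number of rounds is one, two, or at least linear in $n$. No form needs exactly three rounds, or a logarithmic number. We describe the three classes, recognize them in time polynomial in the list of strategies, and show that the linear bound is sometimes tight. We also extend the equivalence theorem of [14] to every $k\ge2$.

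The positive results hold for all orders of play and costs of either sign. The lower bound uses only positive costs and cyclic runs, and holds however ties are broken.

Section 2 gives examples. Section 3 defines sheltered trees and proves a structure theorem. Section 4 states and proves the main result.

## 2 Examples

The general claims in these examples follow from Section 4.

**Example 2.1** (One revision helps). The paths of the Braess network are $AC$, $AEB$ and $DB$, where $E$ is the bridge. Take two players and these costs.

| Load | $A$ | $B$ | $C$ | $D$ | $E$ |
|---|---|---|---|---|---|
| 1 | 1 | 1 | 4 | 4 | 1 |
| 2 | 5 | 6 | 9 | 9 | 9 |

The greedy profile is $(AEB,AC)$. In round 2 the first player moves to $DB$, which gives an equilibrium. On this network two rounds suffice for all increasing costs and all $n$.

**Example 2.2** (No bounded number of revisions helps). Add an edge $H$ from source to target, and take $2m$ players. Give $C,D,E,H$ the constant costs $1,1,0,4$. Let $A$ and $B$ be free up to load $m$ and prohibitive beyond it, except that $B$ costs 2 at load $m+1$.

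The first $m$ players take $AEB$, the next takes $DB$, and the rest take $H$. In each further round of a cyclic run, one player moves from $AEB$ to $AC$, which lets one player move from $H$ to $DB$. The first $m$ rounds all end out of equilibrium.

**Example 2.3** (Position matters). In the Braess network, replace $C$ and $D$ by arbitrary series-parallel networks. Two rounds still suffice. If instead we replace the bridge by two pairs of parallel edges in series, linearly many rounds may be needed.

**Example 2.4.** If every player chooses two out of three resources, two rounds suffice. With two out of four, linearly many may be needed.

## 3 Sheltered Trees

The *pattern* of a strategy on a pair of resources $(a,b)$ is $11$, $10$, $01$ or $00$, according to which of them it contains. The pair *overlaps* if $11$, $10$ and $01$ all occur in $\Sigma$. This is the bad configuration of [12], whose absence characterizes tree representability.

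We separate two kinds of overlap. The pair *crosses* if $00$ occurs too, and is *covering* otherwise. A resource is *crossed* if it belongs to a crossing pair. A strategy is *exposed* if it contains a covering pair. A form is *cross-free* if it has no crossing pair. Cross-free forms are the unrooted analogue of tree representable forms. The Braess network is cross-free, and its only exposed strategy is $AEB$.

For forms on disjoint resource sets, the *sum* is $\Sigma_1\cup\Sigma_2$ and the *product* is $\{s_1\cup s_2:s_i\in\Sigma_i\}$. A form is *series-parallel* if it is built from one-resource forms by sums and products. It is *prime* if it is not a product of two forms. Every form is a product of one or more prime forms. A prime form with more than one resource has no resource common to all strategies.

Suppose that a resource $r$ belongs to just one strategy $s$. To *graft* a form $B$, on new resources, onto $s$ is to replace $s$ by the strategies $(s\setminus\{r\})\cup p$ for $p\in B$.

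**Definition.** A *sheltered tree* is obtained from a cross-free form by grafting series-parallel forms onto some of its strategies, none of them exposed.

Every cross-free form is a sheltered tree. So is every series-parallel form, being a graft onto a one-resource form.

### 3.1 When is a game form a Sheltered Tree?

A *cut* is an inclusion-minimal set of resources that meets every strategy. It is *exact* if it meets every strategy in exactly one resource. A covering pair is the same as an inexact cut of size two. We use three standard facts about subset-free families [4].

* If $K$ is a cut and $r\in K$, some strategy $t$ has $t\cap K=\{r\}$.
* If $s$ is a strategy and $r\in s$, some cut $K$ has $s\cap K=\{r\}$.
* The strategies are the minimal sets that meet every cut.

We also use Gurvich's characterization of read-once functions, which in our terms reads as follows.

**Theorem 3.1** ([11]; see [13]). *A subset-free form is series-parallel if and only if all its cuts are exact.*

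Consider two conditions on a form.

**(A)** Every cut with at least three resources is exact.

**(B)** If $a,b$ cross and some strategy avoids a resource $r$, then some strategy avoiding $r$ also avoids $a$ or $b$.

**Lemma 3.1.** *Condition (A) holds if and only if, whenever $a,b$ cross and strategies $t,u$ have patterns $10$ and $01$ on them, some strategy is contained in $(t\cup u)\setminus\{a,b\}$.*

*Proof.* If there is no such strategy, the complement of $(t\cup u)\setminus\{a,b\}$ contains a cut. This cut contains $a$ and $b$, since it meets $t$ and $u$. As $a,b$ cross, it is inexact and has a third resource.

Conversely, let $K$ be an inexact cut with $|K|\ge3$, and let $a,b\in K$ lie in one strategy. Choose $t,u$ with $t\cap K=\{a\}$ and $u\cap K=\{b\}$. By minimality of $K$ the pattern $00$ occurs, so $a,b$ cross. The set $(t\cup u)\setminus\{a,b\}$ misses $K$ and so contains no strategy. ∎

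**Proposition 3.1.** *A prime form satisfying (A) and (B) is obtained from a cross-free form by grafting. Each graft is a product of two series-parallel forms with at least two strategies each, and the resources of the grafts are exactly the crossed resources.*

*Proof.* We may assume $|R|>1$, so every cut has at least two resources.

**Step 1.** *If $a$ crosses a member $c$ of an exact cut $K$, then every member of $K$ lies in a strategy avoiding $a$.*

Let $K'$ be the set of members that do. As $a$ crosses $c$, we have $a\notin K$, $c\in K'$ and $|K'|\ge2$. The set $K'\cup\{a\}$ meets every strategy, and by exactness no member of $K'$ can be dropped from it. Some strategy contains both $a$ and $c$, so by (A) this set is not a cut. Hence $a$ can be dropped, and $K'=K$.

**Step 2.** *If $\{a,b\}$ is a cut and $c$ crosses $a$, then $c$ crosses $b$.*

Suppose not. The strategies avoiding $a$ contain $b$, and they occur both with and without $c$. Hence the strategies avoiding $b$ all agree on $c$. They all contain $a$, so by (B) none of them contains $c$.

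Choose a strategy $s\supseteq\{a,c\}$, a cut $K$ with $K\cap s=\{c\}$, a strategy $t$ avoiding $b$, and $e\in K\cap t$. On $(a,e)$, the pattern of $t$ is $11$ and that of $s$ is $10$.

*Case 1: $K=\{c,e\}$.* A strategy avoiding $a$ and $c$ gives the pattern $01$. Every strategy avoiding $b$ contains $a$ and $e$, so by (B) the pattern $00$ does not occur. Thus every strategy avoiding $e$ contains $a$ as well as $c$. This contradicts (B).

*Case 2: $|K|\ge3$.* Then $K$ is exact. Step 1 gives the pattern $01$ on $(a,e)$, and a strategy with $c$ and without $a$ gives $00$. So $a,e$ cross, and by (B) some strategy avoids both $b$ and $e$. This strategy, $t$, and the two strategies avoiding $a$ just mentioned show that $b$ crosses $e$. By Step 1 some strategy contains $c$ and avoids $b$, a contradiction.

**Step 3.** *No member of a two-resource cut is crossed.*

Let $\{a,b\}$ be a cut and $N$ the set of resources crossing $a$. By Step 2 they also cross $b$. Let $K$ be a cut meeting $N$. If $|K|=2$, Step 2 applied to $K$ gives $K\subseteq N$.

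If $|K|\ge3$, apply Step 1 to $a$ and to $b$. Each member of $K$ lies in a strategy avoiding $a$. It also lies in a strategy avoiding $b$, which contains $a$. By exactness each member crosses $a$, so again $K\subseteq N$.

Thus every cut lies in $N$ or in $R\setminus N$, and $a\notin N$. The strategies are the minimal sets meeting all cuts, so a nonempty $N$ would make $\Sigma$ a product. Hence $N=\emptyset$.

Let $W$ be the union of the two-resource cuts. Put two strategies in the same *class* if they have the same intersection with $W$. Note that an overlapping pair with a member outside $W$ must cross.

**Step 4.** *All strategies containing a crossed resource $c$ lie in one class.*

Let $\{a,b\}$ be a cut. By Step 3, $c\notin W$ and some pattern on $(a,c)$ is missing. If it were $00$, then $\{a,c\}$ would be a cut. If it were $10$, then $\{b,c\}$ would be a cut. So it is $01$ or $11$, and the strategies containing $c$ agree on $a$.

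**Step 5.** *Every class $\Pi$ is a series-parallel form.*

Otherwise Theorem 3.1 gives an inexact cut $K$ of $\Pi$. Take $c,e\in K$ lying in one strategy of $\Pi$, and $t,u\in\Pi$ with $t\cap K=\{c\}$ and $u\cap K=\{e\}$. The resources on which $t$ and $u$ differ are outside $W$, so $c,e$ cross in $\Sigma$. Lemma 3.1 gives a strategy $v\subseteq(t\cup u)\setminus\{c,e\}$. It misses $K$, so $v\notin\Pi$.

Choose $q\in v\setminus u$ and $r\in v\setminus t$. On $(q,r)$ the strategies $v,t,u$ have patterns $11,10,01$. As $q\notin W$, the pair crosses. Step 4 now puts $v$ in the class of $t$, a contradiction.

**Step 6.** *Identifying the grafts.*

Call $B$ a *block* of a form if $B$ is a product of two series-parallel forms with at least two strategies each, and the strategies using resources of $B$ are exactly the sets $s\cup p$, $p\in B$, for one set $s$ of other resources. We claim that the crossed resources of a series-parallel form are partitioned by the resource sets of some blocks.

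We use induction. For a sum, take the blocks of both summands. No new crossing appears, since by Theorem 3.1 the summands have no covering pair. A product can be written with each factor a one-resource form or a sum. If at least two factors are sums, their product is the only block. If one factor is a sum, take its blocks. If none is, nothing is crossed. This proves the claim.

Apply it to each class. By Step 4, the blocks of a class are blocks of $\Sigma$. Also by Step 4, a pair crossing in $\Sigma$ overlaps within one class, and so crosses there. Hence the blocks partition the crossed resources of $\Sigma$.

For each block, replace its strategies $s\cup p$ by the single strategy $s\cup\{r\}$, with $r$ new. The result is subset-free. It is cross-free, since the surviving resources keep their patterns and each new resource lies in one strategy. Grafting the blocks back gives $\Sigma$. ∎

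A prime form that is not a sheltered tree therefore violates (A), violates (B), or carries one of these grafts on an exposed strategy.

## 4 Main Result

Call $\Sigma$ *slow* if for every $n\ge8$ there is an $n$-player game in $\mathcal G(\Sigma)$, with positive costs, in which no cyclic run is at an equilibrium at the end of any of the first $\lfloor n/8\rfloor$ rounds.

**Theorem 4.1.** *Let $\Sigma$ be a subset-free form.*

1. *If $\Sigma$ is series-parallel, then $Z_1(G)\subseteq NE(G)$ for all $G\in\mathcal G(\Sigma)$. Otherwise, for every $n\ge2$, some $n$-player game in $\mathcal G(\Sigma)$ with positive costs has $Z_1(G)\cap NE(G)=\emptyset$.*
2. *If $\Sigma$ is a product of sheltered trees, then for all $G\in\mathcal G(\Sigma)$ and $k\ge2$, every profile in $Z_k(G)$ minimizes the potential. In particular $Z_k(G)\subseteq NE(G)$.*
3. *If $\Sigma$ is not a product of sheltered trees, it is slow.*

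The first sentence of part 1 is the theorem of [8]. With positive costs, a strategy that properly contains another is never a best response. For such costs the theorem therefore classifies arbitrary strategy sets, through their minimal members.

**Corollary 4.1.** *If some fixed $k$ satisfies $Z_k(G)\subseteq NE(G)$ for all $G\in\mathcal G(\Sigma)$, then $k=2$ does.*

The counterpart of the theorem of [14] is the following.

**Theorem 4.2.** *Let $\Sigma$ be a subset-free form and $k\ge2$. Then $Z_k(G)=NE(G)$ for all $G\in\mathcal G(\Sigma)$ if and only if $\Sigma$ is cross-free.*

After a small enough change in the costs, every best response of the new game is a best response of the old one. The same then holds for runs and for equilibria. So we may build counterexamples with nonnegative, nondecreasing costs, and afterwards add $\varepsilon j$ to each $d_r(j)$.

### 4.1 A Product of Sheltered Trees is Sufficient

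In this subsection costs need only be nondecreasing. The first lemma is a version of a familiar property of series-parallel flows (compare [2, 15]).

**Lemma 4.1.** *Let $X,Y$ be tuples of strategies of a series-parallel form, with $Y$ longer than $X$. Some tuple with the length and loads of $Y$ has a member $p$ such that $\ell(Y)_r>\ell(X)_r$ for all $r\in p$.*

*Proof.* This is clear for one resource. In a sum, apply induction to a summand holding more members of $Y$ than of $X$. In a product, apply induction to both factors, and pair their strategies so that the two distinguished ones go together. ∎

Now let $\Sigma$ be a sheltered tree obtained from the cross-free form $T$. Each strategy of $\Sigma$ comes from one strategy of $T$, its *stem*. It is *plain* if its stem received no graft.

**Lemma 4.2.** *Let $X,Y$ be tuples of strategies of $\Sigma$, with $Y$ longer by one. Suppose that $h$ is a plain strategy, or that $h=\emptyset$ and no member of $X$ has an exposed stem. Then some tuple with the length and loads of $Y$ has a member $p$ such that*
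$$\ell(Y)_r>\ell(X)_r\quad(r\in p\setminus h),\qquad \ell(Y)_r\le\ell(X)_r\quad(r\in h\setminus p).\tag{1}$$

*Proof.* As in [9], the argument rests on laminarity. For $D\subseteq T$, let $\mu(D)$ be the number of members of $Y$ with stem in $D$, minus the same number for $X$. Then $\mu$ is additive and $\mu(T)=1$.

For each resource $r$ of $T$ that survives in $\Sigma$, let $D_r$ be the set of strategies of $T$ that disagree with $h$ on $r$. Then
$$\mu(D_r)=\begin{cases}\ell(Y)_r-\ell(X)_r&\text{if }r\notin h,\\ 1+\ell(X)_r-\ell(Y)_r&\text{if }r\in h.\end{cases}$$
Call $D_r$ *bad* if $\mu(D_r)\le0$.

Any two bad sets are nested or disjoint. Indeed, suppose $D_q,D_r$ are neither. If $h$ is plain, it lies in neither set, so $q,r$ cross in $T$, which is impossible. If $h=\emptyset$, then $q,r$ overlap, so they form a covering pair of $T$. No member of $X$ has its stem in $D_q\cap D_r$, and hence
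$$\mu(D_q)+\mu(D_r)=1+\mu(D_q\cap D_r)\ge1,$$
again a contradiction.

The union of the bad sets is thus a disjoint union of bad sets, and has $\mu\le0$. So some $s\in T$ lies in no bad set and has $\mu(\{s\})>0$. Every $p$ with stem $s$ satisfies (1) on the surviving resources of $T$. If $s$ received no graft, take $p=s$. Otherwise apply Lemma 4.1, inside the graft, to the members of $X$ and $Y$ with stem $s$. This gives (1) on the resources of the graft, none of which lies in $h$. ∎

Call a set $J$ of present players *settled* if no joint change of their strategies lowers $\Phi$. Subsets of a settled set are settled.

**Lemma 4.3.** *Let $J$ be settled, and let a player $i\notin J$ pick a best response. Suppose that her previous strategy is plain, or that she is arriving and no strategy used in $J$ has an exposed stem. Then $J\cup\{i\}$ is settled afterwards.*

*Proof.* Let $h$ be her previous strategy, with $h=\emptyset$ for an arrival, and let $X$ be the strategies of $J$. We hold the remaining players fixed and omit them from the notation. Let $Y$ be any choice for $J\cup\{i\}$, rearranged as in Lemma 4.2. We write $+$ and $-$ for adding and removing a member of a tuple.

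Each resource contributes to $\Phi$ a convex function of its load. On a resource where $p$ and $h$ differ, (1) says that exchanging them between $Y$ and $X+h$ moves one unit from a strictly larger load to a smaller one. Therefore
$$\Phi(X+p)+\Phi(Y-p+h)\le\Phi(X+h)+\Phi(Y).$$
Since $J$ was settled, $\Phi(Y-p+h)\ge\Phi(X+h)$. So $\Phi(X+p)\le\Phi(Y)$, and the best response of $i$ does at least as well as $p$. ∎

**Proposition 4.1.** *On a product of sheltered trees with nondecreasing costs, every run minimizes $\Phi$ from the end of round 2 onwards. On a series-parallel form this holds from the end of round 1.*

*Proof.* In a product, a best response is a best response in each factor, and potentials add. So we may consider one sheltered tree.

During round 1, the present players whose stems are not exposed form a settled set. This follows by applying Lemma 4.3 to each arrival, and dropping the newcomer from the set if her stem is exposed. For a series-parallel form we take $T$ with one resource. Nobody is then dropped, and all players are settled after round 1.

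In round 2, consider a player's turn. If she is in the settled set, her best response can neither lower nor raise $\Phi$, so the set stays settled. Otherwise she still has her strategy from round 1. Its stem is exposed, so it is plain, and Lemma 4.3 adds her to the set. At the end of the round the set contains everyone. Further best responses do not raise $\Phi$. ∎

*Proof of Theorem 4.2.* Let $\Sigma$ be cross-free, so that all strategies are plain. Proposition 4.1 gives $Z_k(G)\subseteq NE(G)$.

Let $Y\in NE(G)$. Start with $J=\emptyset$ and let each player in turn pick her own strategy again. By Lemma 4.3, $Y$ minimizes $\Phi$. Now add to each strategy $s$ a new resource of its own, costing 0 up to the number of players using $s$ in $Y$, and $\varepsilon$ beyond it. The form stays cross-free, and the minimizers of the new potential are exactly the permutations of $Y$. So every run of the new game is at a permutation of $Y$ after round $k$. For small $\varepsilon$ it is also a run of $G$. Renaming the players gives $Y\in Z_k(G)$.

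Conversely, let $a,b$ cross. Take two players. Let $a$ and $b$ each cost $-1$ at load 1 and $1$ at load 2, and give the other resources negligible increasing costs. The first player to arrive chooses pattern $11$, and every best response to an opponent has the complementary pattern. So all profiles in $Z_k(G)$ have patterns $\{11,00\}$. Improving best responses starting from patterns $\{10,01\}$ preserve these patterns, and end in an equilibrium outside $Z_k(G)$. ∎

### 4.2 A Product of Sheltered Trees is Necessary

We treat the three obstructions of Section 3 in turn. Each construction has one contested place on a resource, which must pass back and forth between two groups of players. A cyclic order allows only one such exchange per round. Players are numbered by arrival.

**Lemma 4.4.** *Suppose $\Sigma$ has an inexact cut $K$. Then for every $n\ge2$, some $n$-player game in $\mathcal G(\Sigma)$ with positive costs has no greedy equilibrium. If $|K|\ge3$, then $\Sigma$ is slow.*

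*Proof.* Choose a strategy $s$ for which $K_0=s\cap K$ is smallest subject to $|K_0|\ge2$. For $r\in K_0$ put
$$g(r)=\min\{|t\setminus s|:t\in\Sigma,\ t\cap K=\{r\}\}.$$
Then $1\le g(r)<|R|$. Let $a,b\in K_0$ have the two smallest values, with $g(a)\le g(b)$, and put $\eta=g(a)/(|K_0|-\tfrac32)$.

Give the resources other than $a,b$ constant costs: $2|R|$ on $K\setminus K_0$, $\eta$ on $K_0\setminus\{a,b\}$, 0 on $s\setminus K$, and 1 elsewhere. Let $f_\pi$ be the least total of these costs over strategies with pattern $\pi$ on $(a,b)$, or $\infty$ if there is none. A strategy missing $K\setminus K_0$ meets $K$ in $K_0$ or in a single resource. Hence
$$f_{11}=g(a)-\tfrac\eta2\ge0,\quad f_{10}=g(a),\quad f_{01}=g(b),\quad f_{00}\ge\min\{2|R|,\,g(b)+\eta\}.$$
So $f_{11}<f_{10}\le f_{01}<f_{00}$, and we can choose $\theta$ with
$$0<f_{10}-f_{11}<\theta<f_{00}-f_{01}.$$
If $|K|\ge3$, then $f_{00}$ is finite by minimality of $K$.

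Let $M$ exceed $\theta+f_\pi$ for every finite $f_\pi$, and fix $1\le m<n$. Let $a$ and $b$ cost 0 up to load $m$ and $M$ beyond it, except that $d_b(m+1)=\theta$. Best responses obey two rules.

* A player who sees $a$ at price 0 takes it. She takes $b$ exactly when its price is 0.
* A player who sees $a$ at price $M$ chooses pattern $01$ if the price of $b$ is at most $\theta$. Otherwise she chooses $00$, provided that pattern exists.

Call the first $m$ players *early* and the rest *late*. In round 1 the early players choose $11$, and player $m+1$ chooses $01$. The early players now see $b$ at price $\theta$ and want to drop it. Taking $m=n-1$ proves the first claim.

For the second, take $m=\lfloor n/2\rfloor$. We claim that after round $k\le m$, resource $a$ is held by exactly the early players, and $b$ by $m-k+1$ early and $k$ late players. This holds for $k=1$.

In round $k+1\le m$, the first early holder of $b$ sees price $\theta$ and drops it. The other early holders then see price 0 and keep it, and no early player acquires it. The first late player without $b$ takes it at price $\theta$. The late holders keep it, and the remaining late players see price $M$. This proves the claim.

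After each of these rounds an early player holds $b$ at price $\theta$, so the profile is not an equilibrium. ∎

**Lemma 4.5.** *A form that satisfies (A) and violates (B) is slow.*

*Proof.* Let $a,b$ cross. Suppose that some strategy avoids $r$, and that every such strategy contains $a$ and $b$. Choose strategies $x,y$ with patterns $10,01$. Both contain $r$.

Choose a cut $K$ with $K\cap y=\{b\}$. Then $r\notin K$. Also $a\notin K$: otherwise $K$ is inexact, so (A) gives $K=\{a,b\}$, although $a,b$ cross. Finally, $x\cap K$ is a single resource $e$, because $b\notin x$ and $K$ is exact or has size two.

Put $m=\lfloor n/2\rfloor$ and $\lambda=|R|+1$, so that a sum of $|R|$ terms, each at most $\lambda^i$, is below $\lambda^{i+1}$. Use these costs.

| Resource | load $\le m$ | load $m+1$ | load $>m+1$ |
|---|---|---|---|
| $a$ | 0 | $\lambda^5$ | $\lambda^5$ |
| $r$ | 0 | $\lambda^4$ | $\lambda^4$ |
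| $b$ | 1 | $\lambda^3$ | $\lambda^5$ |
| $e$ | 0 | $\lambda$ | $\lambda$ |
| others in $K$ | $\lambda^2$ | $\lambda^2$ | $\lambda^2$ |
| others in $x$ | 0 | 0 | 0 |
| all the rest | 1 | 1 | 1 |

The first $m$ players, again called early, choose $x$, the only strategy of cost 0.

As long as all early players hold $a$, a late player avoids $a$ and therefore uses $r$. We ignore $r$ when comparing her options. If the price of $b$ is at least $\lambda^3$, she avoids $b$, since any strategy with pattern $00$ is cheaper. If the price is 1, then $y$ costs less than $\lambda$, while every strategy without $b$ meets $K\setminus\{b\}$. So she takes $b$, except possibly when
$$e\text{ has price }0,\ \text{ and some strategy }v\text{ has }a\notin v\text{ and }v\cap K=\{e\}.\tag{2}$$
In round 1 the late players see $e$ at price $\lambda$, so the round ends with load $m$ on $b$.

We show that from then on the load of $b$ is $m$ or $m+1$, and each early player either plays $x$ or holds both $a$ and $b$.

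An early player sees $r$ at price $\lambda^4$. If she sees $b$ at price at most $\lambda^3$, she avoids $r$, and so takes $a$ and $b$. In particular she never drops $b$. If she sees $b$ at price $\lambda^5$, she avoids it and must use $r$. Her only best response is then $x$, because any other strategy without $b$ contains either a resource of cost $\lambda^2$, or $e$ together with a resource outside $x$.

It remains to check that no late player drops $b$ when its load is $m$. This would require (2). But if such a $v$ exists, it always costs less than $\lambda^2$ apart from $r$, so every late player without $b$ has chosen a strategy containing $e$. The early players without $b$ also hold $e$. Thus all $n-m\ge m$ players without $b$ hold $e$, and its price is $\lambda$. So (2) fails.

Consider a round that begins with load $m$ on $b$ and an early player on $x$. The first such player takes $b$, and the others stay on $x$. Then the first late holder of $b$ drops it, and no late player acquires it. Hence round $k\le m$ ends with load $m$ on $b$ and with $m-k+1$ early players on $x$. These players are not playing best responses. ∎

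**Lemma 4.6.** *Let $\Sigma$ be obtained from a cross-free form by grafting. Suppose that an exposed strategy receives a graft $B$ which is a product of series-parallel forms $B_1,B_2$ with at least two strategies each. Then $\Sigma$ is slow.*

*Proof.* Call the strategies $s\cup p$, $p\in B$, *inner*, and all others *outer*. The set $s$ contains a covering pair $a,b$ of $\Sigma$. An outer strategy uses no resource of $B$, and by subset-freeness it uses a resource outside $s$.

Each $B_i$ has two strategies $p_i,p_i'$ whose union contains no third strategy of $B_i$. This follows by induction. If a part of a sum or product has at least two strategies, use its pair, extended in a product by a fixed strategy of the other part. Otherwise $B_i$ has only two strategies.

Choose $c\in p_1\setminus p_1'$, $c'\in p_1'\setminus p_1$, $e\in p_2\setminus p_2'$ and $e'\in p_2'\setminus p_2$. Put $m=\lfloor n/8\rfloor$ and $M=25|R|$. At load $j$ these four resources cost:

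| Resource | $j<m$ | $j=m$ | $m<j\le2m$ | $j>2m$ |
|---|---|---|---|---|
| $c$ | 0 | 0 | 5 | $M$ |
| $c'$ | 3 | 3 | 6 | $M$ |
| $e$ | 0 | 2 | 5 | $M$ |
| $e'$ | 3 | 3 | 3 | $M$ |

Apart from these and $a,b$, the resources of $s\cup p_1\cup p_1'\cup p_2\cup p_2'$ cost 0. The remaining resources of $B$ cost $M$, and all resources outside $s$ and $B$ cost 12. The only inner strategies that can cost less than $M$ are thus four, which we denote by $ce$, $ce'$, $c'e$ and $c'e'$.

Let $f$ be the least cost, not counting $b$, of a strategy with pattern $01$ on $(a,b)$. Then $12\le f\le12|R|$. Let $a$ and $b$ cost 0 up to load $4m$. Beyond that, $a$ costs $f-4$ and $b$ costs $M$.

In round 1, the first $4m$ players always find an inner strategy of cost at most 11. They form four consecutive groups of size $m$, playing
$$ce,\qquad c'e',\qquad ce',\qquad c'e.$$
The other players, at least $4m$ in number, avoid $b$ and so hold $a$. They continue to do so as long as the four groups hold $b$.

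From round 2 on, a member of a group sees $a$ at price $f-4$ and $b$ at price 0. Her best strategy with pattern $01$ costs $f$, and any outer strategy containing $a$ costs more. So she always keeps $b$. She plays an inner strategy if the cheapest pair in the table costs less than 4, and an outer one if it costs more than 4.

In round 2, groups 1 and 2 see both $c$ and $c'$ at price at least 5, and leave for outer strategies. Group 3 stays on $ce'$, at table cost 3. The first member of group 4 finds that her cheapest pair costs $3+2$, and leaves. The rest of group 4 then pay 3 and stay. The load of $e$ is now $m-1$.

Each of rounds $3,\dots,m$ goes as follows. Those who have left see table costs of at least $3+2$, and stay out. The first member of group 3 still on $e'$ switches to $e$, at price 2, and the rest of that group keep their strategies. Then the first remaining member of group 4 leaves and the others stay, which restores load $m-1$ on $e$.

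After round $k$, for $2\le k\le m$, only $k-2$ members of group 3 have switched, and the others prefer $e$ to $e'$. Round 1 also ends out of equilibrium, since player 1 gains by leaving. ∎

**Proposition 4.2.** *A form that is not a product of sheltered trees is slow.*

*Proof.* Some prime factor is not a sheltered tree. If it violates (A) or (B), it is slow by Lemma 4.4 or Lemma 4.5. Otherwise Proposition 3.1 applies, one of the grafts must be on an exposed strategy, and the factor is slow by Lemma 4.6. Giving the resources of the other factors cost 0 shows that the whole form is slow. ∎

Parts 2 and 3 of Theorem 4.1 follow from Propositions 4.1 and 4.2. Part 1 follows from Proposition 4.1, Theorem 3.1 and Lemma 4.4.

**Corollary 4.2.** *Whether $\Sigma$ is series-parallel, another product of sheltered trees, or slow can be decided in time polynomial in $|R|$ and $|\Sigma|$.*

*Proof.* Test (A) by Lemma 3.1, and (B) directly. If either fails, the form is slow. Otherwise it is series-parallel exactly when it has no covering pair.

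Discard the resources common to all strategies, and join two resources if they do not cross. By (A), each remaining cut lies in one component of this graph. Resources in different factors cross, so the components give the prime factors. By Proposition 3.1, Lemma 4.6 and Proposition 4.1, the form is slow exactly when, in some factor, an exposed strategy contains a crossed resource. ∎

Finally, the linear growth in part 3 cannot be improved in general.

**Proposition 4.3.** *The form $\{rab,\ rab',\ ra'b,\ ra'b',\ aa'bb'\}$ is slow. If players keep their strategy whenever it is a best response, then every run of every $n$-player game on it with strictly increasing costs reaches an equilibrium within $8n+1$ rounds.*

*Proof.* The form violates (B), so it is slow.

Call a player *inside* if she uses $r$. She omits one resource $u\in\{a,a'\}$ and one resource $v\in\{b,b'\}$. Relative to the fifth strategy she pays
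$$d_r(i)+\delta_u(j_u)+\delta_v(j_v).$$
Here $i$ players are inside, $j_u$ players omit $u$, and $\delta_u(j)=-d_u(n-j+1)$ is increasing.

Just after a player exits, the least relative cost of entering is positive. A best response that stays inside does not lower this cost, because it changes the omitted resource from $u$ to $u'$ only if $\delta_{u'}(j_{u'}+1)\le\delta_u(j_u)$. So nobody enters after the first exit, and after round 1 there are at most $2n$ entries and exits.

For each of the two pairs, count the strictly improving switches that could be made in succession within the pair. This count is at most $n$, and an entry or exit raises it by at most one. A strictly improving switch lowers it by one, and an indifferent switch leaves it at zero. Hence at most $2(n+2n)$ moves stay inside, for a total of at most $8n$ moves. Every round that begins out of equilibrium contains a move. ∎

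## 5 Summary

For symmetric congestion games with increasing costs and subset-free strategies, a single chance to reconsider enlarges the class of forms on which greedy play always ends in equilibrium. The class grows from the series-parallel forms to the products of sheltered trees. No further bounded number of chances enlarges it again, since every remaining form can need at least linearly many rounds.

The lower bound concerns players who revise in their order of arrival, with costs chosen for each $n$. We have not determined what happens when revision orders are random or chosen by a planner, or whether some fixed form needs superlinearly many rounds.
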